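# Exact Limits of the $\ell_p-\ell_q$ Penalty for Sparse Multi-Task Learning with Many Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-convex $\ell_p-\ell_q$ mixed norms are used in multi-task learning because $p<1$ is expected to select variables better than $p=1$. We determine what their global minimizers do when tasks are numerous and each has only $n$ examples. We first show that, for tasks sharing their inputs, the $\ell_p-\ell_2$ penalty never selects more than $n(2-p)/(2-2p)$ kernels, whatever the loss and the number of tasks. Then, in a Gaussian regression model, we obtain the exact asymptotic objective value, prediction error and selection rule for all $0<p<1<q\le2$. A sharp threshold follows: $s$ equally relevant variables can be selected exactly if and only if the limit of $n/s$ exceeds an explicit constant $\theta_{p,q}<1$. This constant depends neither on the noise level nor on the number of irrelevant variables. The convex $\ell_1-\ell_2$ penalty has no such threshold. Finally, we give an exponent $p^\star<1$ in closed form that attains the error of the Bayes estimator knowing the relevant variables, which $p=1$ does not.**

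***Index Terms*—Multi-task learning, mixed norm, non-convex penalty, variable selection, phase transition**

## I. Introduction

Multi-task learning (MTL) compensates for a shortage of examples in each task by solving many related tasks together. A standard form of relatedness is that all tasks use the same few variables or kernels, which is usually enforced by the convex $\ell_1-\ell_2$ norm [1]. Rakotomamonjy et al. [15] proposed the larger family of $\ell_p-\ell_q$ penalties with $p\le1$ and argued that the exponents should be fitted to the data. In their experiments, $p<1$ gave better sparsity patterns, but tended to discard relevant variables when these were numerous. They left open the consistency of the method for variable selection, and chose $p$ by grid search.

Classical theory addresses tasks whose sample size $n$ exceeds the number $s$ of relevant variables. This holds for convex mixed norms [12], [14], [19] as well as for concave penalties [9], [11], [20]. In that regime, concave penalties compare favorably with convex ones. However, MTL is most needed when no task can be solved alone. Ramesh et al. [16] showed that for $n<s$ a moment estimator still finds the relevant variables among $M$, using on the order of $(s/n)^2\log M$ tasks. Balasubramanian et al. [2] studied a covariance-based method with many tasks. These works do not say what the $\ell_p-\ell_q$ estimator does.

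Sharp answers require a precise description of the minimizer. Such descriptions are available for convex penalties [3], [6], [18]. For $p<1$, the results we know of rely on the replica method [10], describe a message passing algorithm [21], or give one-sided bounds [17].

In this work, we describe the global minimizers rigorously when the number of tasks is large. The key point is that the non-convexity is carried by one weight per variable, and these weights are common to all tasks. They are too few to fit the randomness of the data. Each selected variable then turns out to use at least $\theta_{p,q}$ degrees of freedom per task, out of $n$ available, with
$$\theta_{p,2}=\theta_p:=\frac{2-2p}{2-p}.$$
Hence a non-convex penalty can select only a bounded number of variables, and adding tasks does not raise this bound. For equally relevant variables, we prove that selection is exact up to the bound, including cases where $n<s$.

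Section II introduces the framework, and Section III describes the minimizers. Section IV derives the selection threshold and the optimal exponent. Section V concludes, and the longest proof is given in the appendix.

## II. Multi-task selection framework

This section presents the estimators and the one-variable problem that governs them.

### A. Framework

There are $T$ tasks with $n$ examples each. The decision function $f_t$ is $\sum_{k=1}^Mf_{t,k}$, possibly with an unpenalized bias, where $f_{t,k}$ lies in a reproducing kernel Hilbert space $\mathcal H_k$. The problem of [15] has the form
$$\min_f\ L+\sum_{k=1}^M\Big(\sum_{t=1}^T\|f_{t,k}\|^q_{\mathcal H_k}\Big)^{p/q}.\tag{1}$$
Here $L$ is any function of the training outputs, such as a multiple of the Hinge loss. We denote by $\hat S$ the set of indices $k$ for which some $f_{t,k}$ is non-zero.

Exact results are obtained in the *Gaussian model*
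$$y_t=X_tw_t^\star+\xi_t .$$
The matrix $X_t\in\mathbb R^{n\times M}$ has $N(0,1/n)$ entries and columns $x_{t,k}$. We take $\xi_t\sim N(0,\sigma^2I)$ and $w^\star_{t,k}\sim N(0,\rho_k^2)$, and all these variables are independent. The relevant set is $S=\{k:\rho_k>0\}$, of size $s$. The estimator is any global minimizer of
$$\frac1{2\lambda T}\sum_t\|y_t-X_tw_t\|^2+\frac1p\sum_k\Big(\frac1T\sum_t|w_{t,k}|^q\Big)^{p/q}.\tag{2}$$
Its prediction error on task $t$ is $\sigma^2+\|\hat w_t-w_t^\star\|^2/n$.

We fix $p$, $1<q\le2$ and $\lambda,\sigma,K>0$. We let $n\to\infty$ with $\rho_k\le K$ and $s\le Kn$, in one of two regimes:

- **(A)** $0<p\le1$, $M\le Kn$, and $T\to\infty$ arbitrarily slowly;
- **(B)** $0<p<1$, $M\le e^n$, and $T\ge n^\kappa$, for a large enough constant $\kappa=\kappa(p)$.

The letters $c,C$ denote positive constants, which are uniform when $\lambda$ and $\sigma$ range over compact subsets of $(0,\infty)$. We write $q'=q/(q-1)$, and $Z$ is a standard normal variable.

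### B. Variational form and one-variable problem

As in [1], [15], we write the penalty as a minimum over weights. Let $\omega=1/p-1/q$ and, for $r>0$,
$$g_r(w)=r^{p-q}|w|^q/q+\omega r^p .$$
Set $g_0(0)=0$ and $g_0=\infty$ elsewhere. The $k$-th penalty term in (2) equals $\min_{r\ge0}\frac1T\sum_tg_r(w_{t,k})$, and the minimum is attained only at $r=(\frac1T\sum_t|w_{t,k}|^q)^{1/q}$. For $m\in\mathbb R_+^M$, define
$$V_t(m)=\min_w\ \frac1{2\lambda}\|y_t-X_tw\|^2+\sum_kg_{m_k}(w_k),\tag{3}$$
together with $F_T=\frac1T\sum_tV_t$ and $F=\mathbb EV_t$. The vector $\hat m$ of row norms of a minimizer of (2) minimizes $F_T$, and each $\hat w_t$ solves the convex problem (3) at $\hat m$.

For $Y=vZ$ and $v,\mu>0$, let
$$H(v,\mu,r)=\mathbb E\min_w\Big\{\frac{w^2-2wY}{2\mu}+g_r(w)\Big\},$$
and call $\eta_{\mu,r}(Y)$ the inner minimizer. It satisfies $|\eta_{\mu,r}(Y)|\le|Y|$. Young's inequality gives
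$$\omega r^p-\min\Big\{\frac{v^2}{2\mu},\ C\Big(\frac v\mu\Big)^{q'}r^{\frac{q-p}{q-1}}\Big\}\le H(v,\mu,r)\le\omega r^p.\tag{4}$$
Thus $H$ is continuous, and it is coercive in $r$. Writing $\|\eta\|_q=(\mathbb E|\eta|^q)^{1/q}$, we set
$$h(v,\mu)=\min_{r\ge0}H(v,\mu,r)=\min_{\eta\in L^2}\Big\{\frac{\mathbb E\eta^2-2\mathbb E\eta Y}{2\mu}+\frac{\|\eta\|_q^p}p\Big\}.\tag{5}$$
By (4), $h(v,\mu)=0$ for large $\mu$.

Scalar $\ell_p$ thresholding is known to jump from zero to $\theta_p$ times its input [13]. The next proposition is the counterpart for (5). Let $\zeta_\nu$ be the solution of $\zeta+\nu\,\mathrm{sign}(\zeta)|\zeta|^{q-1}=Z$.

*Proposition 1:* Let $p<1$. There is a unique $\nu_0>0$ with $\mathbb E\zeta_{\nu_0}^2=\theta_p\,\mathbb EZ\zeta_{\nu_0}$. Define
$$\theta_{p,q}=\mathbb EZ\zeta_{\nu_0},\qquad c_{p,q}=(1-\theta_p)\theta_{p,q}/\|\zeta_{\nu_0}\|_q^p .$$
Then $\theta_{p,q}\le\theta_p$, with equality if and only if $q=2$. In (5):

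- if $\mu>c_{p,q}v^{2-p}$, zero is the only minimizer;
- if $\mu=c_{p,q}v^{2-p}$, the minimizers are $0$ and $v\zeta_{\nu_0}$;
- if $\mu<c_{p,q}v^{2-p}$, zero is not a minimizer.

Every non-zero minimizer satisfies $\mathbb E\eta Y\ge\theta_{p,q}v^2$.

*Proof:* We first show that $R(\nu)=\mathbb E\zeta_\nu^2/\mathbb EZ\zeta_\nu$ is strictly decreasing. For $q=2$ it equals $1/(1+\nu)$. For $q<2$, let $\varphi$ be the inverse of $u\mapsto u+u^{q-1}$ on $\mathbb R_+$, and let $a=\nu^{1/(2-q)}$. Then $|\zeta_\nu|=a\varphi(|Z|/a)$. It follows that $1/R-1$ is the mean of the decreasing function $\varphi(z)^{q-2}$ under the density proportional to $\varphi(z)^2e^{-a^2z^2/2}$. Its derivative in $a^2$ is $-\frac12\mathrm{Cov}(\varphi(z)^{q-2},z^2)>0$.

Since $h(v,\mu)=v^ph(1,\mu v^{p-2})$, we may take $v=1$. A non-zero minimizer is some $\zeta_\nu$. Optimality of its scale gives
$$\mu\|\eta\|_q^p=\mathbb E\eta Y-\mathbb E\eta^2,\qquad\text{hence}\qquad h=\frac{2-p}{2p\mu}\big(\theta_p\mathbb E\eta Y-\mathbb E\eta^2\big).\tag{6}$$
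Let $\mu_0=\sup\{\mu:h(1,\mu)<0\}$, which is positive and finite. For each $\eta\ne0$, the objective in (5) multiplied by $\mu$ increases strictly with $\mu$. So $h<0$ below $\mu_0$, and zero is the only minimizer above it.

As $\mu\uparrow\mu_0$, the minimizing $r$ stays in a compact subset of $(0,\infty)$, by (4) and $(q-p)/(q-1)>p$. Hence there is a non-zero minimizer at $\mu_0$, where $h=0$. By (6), it satisfies $R(\nu)=\theta_p$. This determines $\nu_0$ and gives $\mu_0=c_{p,q}$.

For any non-zero minimizer, $h\le0$ gives $R(\nu)\ge\theta_p$. Thus $\nu\le\nu_0$ and $\mathbb EZ\zeta_\nu\ge\theta_{p,q}$. Finally, $\theta_{p,q}^2\le\mathbb E\zeta_{\nu_0}^2=\theta_p\theta_{p,q}$, with equality exactly when $\zeta_{\nu_0}$ is linear in $Z$. ∎

For $q=2$, we get $c_{p,2}=(1-\theta_p)\theta_p^{1-p}$. We also set $c_{1,2}=1$, since for $p=1$ and $q=2$ zero minimizes (5) exactly when $\mu\ge v$.

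## III. Minimizers of the $\ell_p-\ell_q$ problem

We begin with a bound for $q=2$ that holds for every loss. We then describe the minimizers in the Gaussian model.

### A. A bound on the number of selected kernels

For one linear least squares task, local minimizers with $p<1$ have at most $n$ non-zero coefficients [4]. With $T$ tasks, one would expect a bound of order $nT$. For shared inputs, the factor $T$ is in fact unnecessary.

*Theorem 1:* Let $0<p<1$ and $q=2$ in (1).

(i) If all tasks have the same inputs, every global minimizer satisfies $|\hat S|\le n/\theta_p$.

(ii) Consider linear functions with the Gaussian inputs $X_t$, and a fixed set $S$ of size $s\ge(1+\varepsilon)n/\theta_p$. With probability at least $1-sTe^{-n(\varepsilon-\log(1+\varepsilon))/2}$, no global minimizer satisfies $\hat S\supseteq S$, simultaneously for all $L$.

Both statements hold for local minimizers with $\theta_p/2$ in place of $\theta_p$.

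*Proof:* For $k\in\hat S$, let $m_k^2=\sum_t\|f_{t,k}\|^2$, $\beta_k=m_k^{2-p}$ and $u_{t,k}=f_{t,k}/\sqrt{\beta_k}$. Let $N_t$ be the orthogonal projector onto the null space of the linear map from $u_t=(u_{t,k})_{k\in\hat S}$ to the $n$ training outputs. Then $\Pi_t=I-N_t$ has rank at most $n$. Put $\pi_k=\max_t\|(\Pi_t)_{kk}\|$.

The $k$-th penalty term is a concave function of $\sum_t\|u_{t,k}\|^2$, with slope $p/2$ at the current value $m_k^p$. Moving $u_t$ in the range of $N_t$ leaves $L$ unchanged, so stationarity gives $N_tu_t=0$.

Suppose $\pi_k<1$. Let $e_t$ have $k$-th block $((N_t)_{kk})^{-1}u_{t,k}$ and other blocks zero. Then $N_te_t$ is orthogonal to $u_t$, its $k$-th block is $u_{t,k}$, and $\|N_te_t\|^2\le\|u_{t,k}\|^2/(1-\pi_k)$.

Replace each $u_t$ by $u_t-aN_te_t$, with $0<a\le1$. Block $k$ is multiplied by $1-a$. The total squared norm of the other blocks grows by at most $m_k^p\big(2a+a^2\pi_k/(1-\pi_k)\big)$. By concavity, the objective changes by at most
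$$m_k^p\Big[(1-a)^p-1+pa+\frac{pa^2}2\,\frac{\pi_k}{1-\pi_k}\Big].$$
Taking $a=1$ shows that $\pi_k\ge\theta_p$ at a global minimizer. Letting $a\to0$ shows that $\pi_k\ge\theta_p/2$ at a local one.

In case (i), $\Pi_t$ does not depend on $t$, so $\sum_k\pi_k\le\mathrm{tr}\,\Pi_t\le n$.

In case (ii), suppose $\hat S\supseteq S$ and take $k\in S$ with the smallest $\beta_k$. Then
$$(\Pi_t)_{kk}=\beta_kx_{t,k}^{\mathrm T}\Big(\sum_{l\in\hat S}\beta_lx_{t,l}x_{t,l}^{\mathrm T}\Big)^{-1}x_{t,k}\le x_{t,k}^{\mathrm T}\Big(\sum_{l\in S}x_{t,l}x_{t,l}^{\mathrm T}\Big)^{-1}x_{t,k}.$$
For fixed $(t,k)$, the right side is the squared length of the projection of a unit vector on a uniform $n$-dimensional subspace of $\mathbb R^s$. It reaches $(1+\varepsilon)n/s$ with probability at most $e^{-n(\varepsilon-\log(1+\varepsilon))/2}$ [5, Lemma 2.2]. A union bound concludes. ∎

For the values $p=0.2,\,0.5,\,0.75,\,0.9$ used in [15], the bound $n/\theta_p$ equals $1.125n$, $1.5n$, $2.5n$ and $5.5n$.

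### B. Exact description in the Gaussian model

Given weights $m$ and numbers $\tau,b>0$, let $w_k^\star\sim N(0,\rho_k^2)$ be independent of $Z$, and put
$$\mu=\tau/b,\qquad Y_k=w_k^\star+\tau Z,\qquad v_k^2=\rho_k^2+\tau^2,\qquad \eta_k=\eta_{\mu,m_k}(Y_k).$$
The number of degrees of freedom of variable $k$ is $d_k=\mathbb E\eta_kY_k/v_k^2$. Conditioning on $Y_k$ gives $\mathbb EZ\eta_k=\tau d_k$ and $\mathbb Ew_k^\star\eta_k=\rho_k^2d_k$. The *state equations* are
$$\tau^2=\sigma^2+\frac1n\sum_k\mathbb E(\eta_k-w_k^\star)^2,\qquad \lambda=\mu\Big(1-\frac1n\sum_kd_k\Big).\tag{7}$$
With $A=\sigma^2+\frac1n\sum_k\rho_k^2$, define
$$\Psi_0(\tau,b)=\frac b2\Big(\tau+\frac A\tau\Big)-\frac{\lambda b^2}2,\qquad \Psi(\tau,b)=\Psi_0(\tau,b)+\frac1n\sum_kh(v_k,\tau/b).$$
For a sufficiently large constant $\bar\tau$, let
$$\Psi^\star=\min_{\sigma\le\tau\le\bar\tau}\ \max_{b>0}\ \Psi(\tau,b).$$

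To a solution of (7) we attach the value $J=\frac\lambda2b^2+\frac1n\sum_k\mathbb Eg_{m_k}(\eta_k)$. Equations (7) imply $\frac1n\sum_k\mathbb E(\eta_k^2-2\eta_kY_k)=2\lambda\tau b-\tau^2-A$. Using $\eta_k$ as a candidate in (5), we deduce that for every $b'>0$,
$$J=\Psi_0(\tau,b)+\frac1n\sum_kH(v_k,\mu,m_k)\ \ge\ \Psi(\tau,b')+\frac\lambda2(b-b')^2.\tag{8}$$

*Theorem 2:* Assume (A) or (B). With probability tending to one, the following holds for every global minimizer of (2). There are weights $m$ with support $\hat S$ and $\|m-\hat m\|_\infty=o(1)$, and a solution $(\tau,b)$ of (7) in a fixed compact subset of $(0,\infty)^2$, such that:

(i) The minimum of (2) is $n\Psi^\star+o(n)$, and
$$\sup_{b'>0}\Big\{\Psi(\tau,b')+\frac\lambda2(b-b')^2\Big\}\le\Psi^\star+o(1).$$

(ii) All but $o(T)$ tasks have prediction error $\tau^2+o(1)$.

(iii) The gaps $H(v_k,\mu,m_k)-h(v_k,\mu)$ have sum $o(n)$ under (A), and maximum $o(1)$ under (B).

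(iv) Under (B), for each fixed $\varepsilon>0$, the set $\hat S$ contains every $k$ with $c_{p,q}v_k^{2-p}\ge\mu+\varepsilon$ and no $k$ with $c_{p,q}v_k^{2-p}\le\mu-\varepsilon$. Moreover, $|\hat S|\le(1-c)\,n/\theta_{p,q}$.

*Proof:* We analyze one task with fixed weights, compute the effect of changing one weight, and make both estimates uniform over the weights. The complete argument is in the appendix. ∎

By (i), the pair $(\tau,b)$ asymptotically solves the min-max problem defining $\Psi^\star$. A non-convex problem in $MT$ unknowns is thus reduced to one in two unknowns.

## IV. Variable selection and choice of the exponent

We now use this reduction when $\rho_k=1$ on $S$. Except in Section IV-B, we assume $s/n\to\gamma\in(0,\infty)$ and identify $A$ with its limit $\sigma^2+\gamma$.

### A. The non-convex case

For $0\le D<1$ with $D\le\gamma\theta_{p,q}$, let
$$v(D)^2=\frac{1+A-2D}{1-\theta_pD},\qquad \Lambda(D)=c_{p,q}(1-D)\,v(D)^{2-p}.$$
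We have $v(D)>1$, because $(2-\theta_p)\theta_{p,q}\le1$. The function $\Lambda$ is strictly decreasing, because $1-D$, $1+A-2D$ and $(1-D)/(1-\theta_pD)$ are.

*Theorem 3:* Under (B), each of the following holds for all global minimizers with probability tending to one.

(i) If $\gamma\theta_{p,q}\ge1$, then for any fixed $\lambda>0$, the set $\hat S$ misses a positive fraction of $S$.

(ii) If $\lambda=\Lambda(D)$ with $D>0$, then $\hat S\subseteq S$ and $|\hat S|=Dn/\theta_{p,q}+o(n)$.

(iii) If $\gamma\theta_{p,q}<1$, there is $\lambda_2<\lambda_1:=\Lambda(\gamma\theta_{p,q})$ such that $\hat S=S$ for any fixed $\lambda\in(\lambda_2,\lambda_1)$.

*Proof:* Statement (i) follows from Theorem 2(iv). For the others, we take any sequence of outcomes satisfying Theorem 2 and pass to a subsequence along which $(\tau,b)$ converges. Write $v^2=1+\tau^2$.

Call a configuration *critical at level $D$* if $\mu=c_{p,q}v^{2-p}$, if $Dn/\theta_{p,q}+o(n)$ relevant variables carry the non-zero minimizer of Proposition 1, and if all other weights vanish. For such a configuration, equations (7) read in the limit
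$$v^2-1=A+D(\theta_pv^2-2),\qquad\lambda=\mu(1-D).$$
These are equivalent to $v=v(D)$ and $\lambda=\Lambda(D)$.

*Identification of $(\tau,b)$.* Let $\lambda=\Lambda(D)$, and let $(\tau_0,b_0)$ be the parameters of the corresponding critical configuration. All its terms $H$ vanish, so (8) gives $\Psi^\star\le\Psi_0(\tau_0,b_0)+o(1)$.

For the actual pair $(\tau,b)$, set $e=\lambda/(c_{p,q}v^{2-p})$ and $b'=\tau e/\lambda$. By Proposition 1, all terms $h$ in $\Psi(\tau,b')$ vanish. Since $2/(2-p)=2-\theta_p$, we obtain
$$2\lambda\Psi(\tau,b')=f(e):=(A-1)e+e^2+(\lambda/c_{p,q})^{2-\theta_p}\big(e^{\theta_p-1}-e^{\theta_p}\big).$$
The function $f$ is strictly convex because $0<\theta_p<1$. Furthermore, $f(1-D)=2\lambda\Psi_0(\tau_0,b_0)$ and
$$f'(1-D)=1+A-2D-v(D)^2(1-\theta_pD)=0.$$
Theorem 2(i) gives, in the limit,
$$f(e)+\lambda^2(b-b')^2\le f(1-D).\tag{9}$$
Hence $e=1-D$ and $(\tau,b)=(\tau_0,b_0)$.

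*Statement (ii).* We now have $\mu=c_{p,q}v^{2-p}>c_{p,q}\tau^{2-p}$, so no irrelevant variable is selected. By Theorem 2(iii) and Proposition 1, the selected variables satisfy $d_k\to\theta_{p,q}$ uniformly; their weights are bounded away from zero, as shown in Appendix C. The second equation of (7) then gives their number.

*Statement (iii).* The value $\Psi^\star$ is locally Lipschitz in $\lambda$, uniformly in $n$. So (9), written at $D=\gamma\theta_{p,q}$, holds up to an error that vanishes as $\lambda\uparrow\lambda_1$. For $\lambda<\lambda_1$ close enough to $\lambda_1$, every limit $(\tau,b)$ is therefore close to $(\tau_0,b_0)$. In particular $\mu>c_{p,q}\tau^{2-p}$, which gives $\hat S\subseteq S$, and also $\mu>\lambda$.

If $\mu>c_{p,q}v^{2-p}$, then $\hat S$ is empty and (7) gives $\mu=\lambda$, a contradiction. If $\mu=c_{p,q}v^{2-p}$, the configuration is asymptotically critical at some level $D\le\gamma\theta_{p,q}$. Then $\lambda=\Lambda(D)\ge\lambda_1$, again a contradiction. Thus $\mu<c_{p,q}v^{2-p}$, and Theorem 2(iv) gives $S\subseteq\hat S$. ∎

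The threshold is therefore $n/s=\theta_{p,q}$, at every noise level and even with exponentially many irrelevant variables. This also shows that the constant in Theorem 1(ii) is optimal for global minimizers. By Proposition 1, taking $q<2$ strictly lowers the threshold.

### B. The convex case

The threshold tends to zero as $p\to1$. At $p=1$, a single example per task is enough.

*Proposition 2:* Let $p=1$ and $q=2$, and fix any $n\ge1$ and $M\ge s\ge1$. There is an open interval of values of $\lambda$ for which $\mathbb P(\hat S=S)\to1$ as $T\to\infty$.

*Proof:* Here
$$F(m)=\tfrac12\mathbb E\,y^{\mathrm T}\big(\lambda I+X\,\mathrm{diag}(m)X^{\mathrm T}\big)^{-1}y+\tfrac12\sum_km_k .$$
This function is coercive. It is strictly convex, since $X\,\mathrm{diag}(u)X^{\mathrm T}\neq0$ almost surely for $u\ne0$ and $y$ has a density given $X$. A direct computation gives
$$2\partial_kF(0)=1-\big(A+(1+1/n)\rho_k^2\big)/\lambda^2 .$$
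At $\lambda^2=A+1+1/n$, the minimizer is $0$, and the derivatives outside $S$ are positive.

For slightly smaller $\lambda$, the minimizer is non-zero and close to $0$. The derivatives outside $S$ remain positive, so it vanishes there. By uniqueness and symmetry, it is a positive constant on $S$. The uniform law of large numbers for $F_T$ and $\nabla F_T$ on compact sets transfers both properties of the support to $\hat m$. ∎

Thus, when $n/s<\theta_p$, the convex penalty selects the right variables given enough tasks, while the $\ell_p-\ell_2$ penalty does not.

### C. Choosing $p$

For prediction, the comparison goes the other way. Let $\tau_B^2$ be the positive solution of
$$\tau_B^2=\sigma^2+\gamma\,\frac{\tau_B^2}{1+\tau_B^2},$$
and let $d=1/(1+\tau_B^2)$. The Bayes estimator that knows $S$ is ridge regression on $S$ with parameter $\sigma^2$. It is the instance of (3) with $q=2$ for which (7) is solved by $\tau=\tau_B$, $\mu=\lambda\tau_B^2/\sigma^2$ and $\eta_k=dY_k$ on $S$. By Lemma 2 in the appendix, its prediction error tends to $\tau_B^2$.

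*Theorem 4:* Assume (A), $q=2$ and $\liminf(M-s)/n>0$. Define
$$p^\star=\frac{2\tau_B^2}{1+2\tau_B^2}.$$
With probability tending to one, the following holds on all but $o(T)$ tasks.

(i) For $p=p^\star$ and $\lambda=\Lambda(\gamma d)$, the prediction error is $\tau_B^2+o(1)$.

(ii) If $p<p^\star$ or $(1-d)^{p/2}d^{1-p}<c_{p,2}$, then for any fixed $\lambda$ the prediction error is at least $\tau_B^2+c$. In particular, this is the case for $p=1$.

*Proof:* At $p=p^\star$ we have $\theta_p=d$ and $\gamma d=1-\sigma^2/\tau_B^2<1$. Substitution gives $v(\gamma d)^2=1+\tau_B^2$. The identification step in the proof of Theorem 3 used only Theorem 2(i), so it is valid under (A). This proves (i).

For $q=2$ we have $\eta_k=d_kY_k$, and the first equation of (7) becomes
$$\tau^2-\sigma^2-\frac sn\,\frac{\tau^2}{1+\tau^2}=\frac{1+\tau^2}n\sum_{k\in S}\Big(d_k-\frac1{1+\tau^2}\Big)^2+\frac{\tau^2}n\sum_{k\notin S}d_k^2 .$$
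Hence $\liminf\tau\ge\tau_B$. Suppose that $\tau\to\tau_B$ and that $\mu$ converges along a subsequence. Then, apart from $o(n)$ indices, $d_k\to d$ on $S$ and $d_k\to0$ outside $S$.

By Theorem 2(iii), $\eta=dY$ minimizes (5) at $v^2=1+\tau_B^2$, and $0$ minimizes it at $v=\tau_B$. The first fact gives $d\ge\theta_p$, that is $p\ge p^\star$. By (6), it also gives $\mu=(1-d)d^{1-p}(1+\tau_B^2)^{1-p/2}$. The second fact gives $\mu\ge c_{p,2}\tau_B^{2-p}$. Together these yield $(1-d)^{p/2}d^{1-p}\ge c_{p,2}$, which proves (ii). ∎

No fixed exponent is optimal for all problems. The first condition in (ii) excludes it when $\gamma$ is large, and the second excludes it when $\gamma<1$ and $\sigma$ is small. Moreover, $p^\star$ increases with the number of relevant variables. This agrees with the trend observed by validation, in a classification setting, in [15, Fig. 4].

## V. Conclusion

We have determined the asymptotic behavior of the global minimizers of the $\ell_p-\ell_q$ problem with many tasks. A penalty with $p<1$ selects at most $n/\theta_{p,q}$ variables, and it recovers equally relevant variables exactly up to that bound. With a suitable $p$ it also attains the Bayes error, which supports the proposal of [15] to adapt the exponent to the data.

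Theorem 1 covers all losses and local minimizers. The other results concern global minimizers, the square loss and independent Gaussian variables. We have not optimized the number of tasks required for exact selection. The exact threshold for the Hinge loss, and the one reached by the reweighted algorithm of [15], remain open.

## VI. Appendix

Call $m$ *admissible* if it has at most $Cn$ non-zero entries and $\sum_km_k^p\le Cn$. An event is *overwhelming* if it fails with probability at most $e^{-cn}$ for large $n$. We write $U\simeq u$ if $|U-u|\le\varepsilon$ is overwhelming for every $\varepsilon>0$. All estimates are uniform over admissible $m$. The task index is dropped in Appendices A and B.

### A. One task with fixed weights

For square integrable functions $\eta_k$ of $(w_k^\star,Z)$, let $\tau(\eta)^2=\sigma^2+\frac1n\sum_k\mathbb E(\eta_k-w_k^\star)^2$ and
$$\mathcal J_m(\eta)=\frac1{2\lambda}\Big(\tau(\eta)-\frac1n\sum_k\mathbb EZ\eta_k\Big)_+^2+\frac1n\sum_k\mathbb Eg_{m_k}(\eta_k).$$

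*Lemma 1:* For admissible $m$, the minimum $J(m)$ of $\mathcal J_m$ is the value $J$ of a solution $(\tau,b)$ of (7). This solution lies in a fixed compact subset of $(0,\infty)^2$.

*Proof:* Consider $\eta$ with $\mathcal J_m(\eta)\le\mathcal J_m(0)\le C$. Choose a constant $L$ such that at most $n/4$ weights exceed $L$. By Cauchy–Schwarz, these indices contribute at most $\tau(\eta)/2$ to $\frac1n\sum_k\mathbb EZ\eta_k$. For $0<m_k\le L$, Young's inequality gives $\mathbb EZ\eta_k\le\mathbb Eg_{m_k}(\eta_k)+C$. Hence $\tau(\eta)\le C$, and the convex, lower semicontinuous functional $\mathcal J_m$ has a minimizer.

At this minimizer, put $\tau=\tau(\eta)\ge\sigma$ and $\lambda b=(\tau-\frac1n\sum_k\mathbb EZ\eta_k)_+\le C$. For $m_k>0$, stationarity reads
$$g_{m_k}'(\eta_k)=(b/\tau)(Y_k-\eta_k).$$
If $b=0$, then $\eta=0$, which gives $\lambda b=\sqrt A>0$, a contradiction. So $b>0$, $\eta_k=\eta_{\mu,m_k}(Y_k)$, and (7) holds.

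For $m_k\le L$, stationarity also gives $|\eta_k|\le C(b|Y_k|)^{1/(q-1)}$. Thus $\lambda b\ge\sigma/2-Cb^{1/(q-1)}$, and $b\ge c$. ∎

We use Gordon's inequality [8] and its convex converse [18, Theorem 3] in the following form. Let the matrix $G$ and the vectors $U,U'$ have independent standard normal entries. Let $f$ be continuous on a compact set $\mathcal Z$, and put
$$\Phi=\min_{z\in\mathcal Z}\frac{\|Gz\|^2}{2\lambda}+f(z),\qquad \Phi'=\min_{z\in\mathcal Z}\frac{(\|U\|\|z\|+U'^{\mathrm T}z)_+^2}{2\lambda}+f(z).$$
Then $\mathbb P(\Phi<x)\le2\mathbb P(\Phi'\le x)$. If $\mathcal Z$ and $f$ are convex, then also $\mathbb P(\Phi>x)\le2\mathbb P(\Phi'\ge x)$.

*Lemma 2:* Let $m$ be admissible. Let $(\tau,b)$ lie in a fixed compact subset of $(0,\infty)^2$ and solve (7) up to $o(1)$, with value $J$. Let $\hat w$ solve (3), and put $\alpha=(y-X\hat w)/\lambda$. Then
$$V(m)/n\simeq J,\qquad\|\alpha\|^2/n\simeq b^2,\qquad\xi^{\mathrm T}\alpha/n\simeq\sigma^2/\mu,$$
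and $\mathbb E|V(m)/n-J|\to0$. Moreover, for every $\varepsilon>0$ there is $\varepsilon'>0$ such that the following event is overwhelming: every $w$ whose objective is at most $V(m)+\varepsilon'n$ has prediction error within $\varepsilon$ of $\tau^2$.

*Proof:* Write $y-Xw=Gz$, with $G=[\xi/\sigma,\sqrt nX]$ and $z=(\sigma,(w^\star-w)/\sqrt n)$. The prediction error is $\|z\|^2$. We apply the comparison conditionally on $w^\star$. The domain is the set $\mathcal B$ of vectors $w$ that vanish outside the support of $m$ and satisfy $\|z\|\le2\tau$.

Write $U'=(Z_0,\dots,Z_M)$. Uniformly on $\mathcal B$, the auxiliary objective divided by $n$ is $\simeq$
$$\hat{\mathcal J}(w)=\frac1{2\lambda}\Big(\|z\|-\frac1n\sum_kZ_k(w_k-w_k^\star)\Big)_+^2+\frac1n\sum_kg_{m_k}(w_k).$$
Since $x_+^2/2\lambda\ge bx-\lambda b^2/2$, we have $\hat{\mathcal J}(w)\ge Q(w)-\frac b{2\tau}(\|z\|-\tau)^2$, where
$$Q(w)=\frac b2\Big(\tau+\frac{\|z\|^2}\tau\Big)-\frac{\lambda b^2}2+\frac1n\sum_k\big[g_{m_k}(w_k)-bZ_k(w_k-w_k^\star)\big].$$
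The function $Q$ is minimized at $\bar w_k=\eta_{\mu,m_k}(w_k^\star+\tau Z_k)$, and $Q(w)\ge Q(\bar w)+\frac b{2\tau}\|z-\bar z\|^2$.

At $\bar w$, each sum has $O(n)$ independent terms. After centering, these terms are uniformly sub-exponential, because $|\bar w_k|\le|Y_k|$ and $0\le g_{m_k}(\bar w_k)-g_{m_k}(0)\le Y_k^2/2\mu$. Bernstein's inequality and (7) give $\|\bar z\|\simeq\tau$ and $Q(\bar w)\simeq\hat{\mathcal J}(\bar w)\simeq J$.

The first coordinate of $z$ is fixed. Hence, on $\mathcal B$, the map $z\mapsto\|z\|$ has Lipschitz constant at most $(1-\sigma^2/4\tau^2)^{1/2}$. It follows that, up to an error $\simeq0$,
$$\hat{\mathcal J}(w)\ge J+c(\|z\|-\tau)^2\qquad\text{on }\mathcal B.$$
Apply both comparison inequalities on $\mathcal B$, and the first on $\mathcal B\cap\{|\|z\|-\tau|\ge\varepsilon\}$. The minimum of the true objective on $\mathcal B$, divided by $n$, is $\simeq J$. On the second set it is larger by $c\varepsilon^2$, with overwhelming probability. For small $\varepsilon$ this set contains the boundary of $\mathcal B$, so convexity extends the gap outside $\mathcal B$. This proves the claims about $V(m)$ and near-minimizers. Convergence in mean follows from $0\le V(m)\le\|y\|^2/2\lambda+Cn$.

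Now replace $\lambda$ by $\lambda+\delta_1$ and $\xi$ by $(1+\delta_2)\xi$, and call $\tilde V$ the new value. Weak duality at the point $\alpha$ gives
$$\tilde V\ge V(m)-\delta_1\|\alpha\|^2/2+\delta_2\,\xi^{\mathrm T}\alpha .$$
The second comparison inequality, evaluated at the same $\bar w$, gives
$$\tilde V/n\le J-\delta_1b^2/2+\delta_2\,\sigma^2b/\tau+C(\delta_1^2+\delta_2^2),$$
up to an error $\simeq0$. Taking small $\delta_1,\delta_2$ of both signs proves the two remaining claims. ∎

### B. Changing one weight

Let $m^{k,r}$ be $m$ with its $k$-th entry replaced by $r$, and let $\Delta_k(r)=F(m^{k,r})-F(m^{k,0})$. Exact selection requires $\Delta_k$ up to $o(1)$, although $F$ is of order $n$. We use a leave-one-variable-out argument in the spirit of [7]. As in [3], the removed column is absorbed into the noise.

*Lemma 3:* For every $m$, we have $\Delta_k(r)\ge\omega r^p-Cr^{(q-p)/(q-1)}$. If $m$ is admissible and $(\tau,b)$ is given by Lemma 1, then
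$$\Delta_k(r)=H(v_k,\mu,r)+o(1),$$
uniformly in $k$ and $r\ge0$.

*Proof:* The case $r=0$ is trivial. Let $\phi(a)$ be the value of (3) when $w_k$ is fixed to $a$ and its penalty is omitted. This function is convex and differentiable. We have $\psi(a):=-\phi'(a)=x_k^{\mathrm T}\alpha_a$, where $\lambda\alpha_a$ is the corresponding residual, and $\lambda\|\alpha_a\|\le\|y-ax_k\|$.

The function $\psi-g_r'$ is non-increasing. Also, the model is invariant under changing the signs of $x_k$ and $w_k^\star$ together. Therefore
$$\Delta_k(r)=\omega r^p-2\int_0^\infty\mathbb E\big(\psi(a)-g_r'(a)\big)_+\,da.\tag{10}$$
The same formula gives $H(v_k,\mu,r)$ when $\psi(a)$ is replaced by $(Y_k-a)/\mu$. We thus need only the law of $\psi(a)$ for each fixed $a$.

Condition on $w_k^\star$. Put $u=w_k^\star-a$, $\xi_a=\xi+ux_k$ and $\sigma_a^2=\sigma^2+u^2/n$. Then $\alpha_a$ is the vector $\alpha$ of the model with variable $k$ deleted and noise $\xi_a\sim N(0,\sigma_a^2I)$. Gaussian regression of $x_k$ on $\xi_a$ gives
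$$\psi(a)=u\,\frac{\xi_a^{\mathrm T}\alpha_a}{n\sigma_a^2}+\frac\sigma{\sigma_a}\,\frac{\|\alpha_a\|}{\sqrt n}\,Z',\tag{11}$$
where $Z'$ is standard normal and independent of $(w_k^\star,\xi_a,\alpha_a)$.

By (11), each moment of $\psi(a)/(1+a)$ is bounded for $0\le a\le\sqrt n$, whatever $m$. Convexity of $\phi$ and Young's inequality give
$$\Delta_k(r)\ge\omega r^p-r^{(q-p)/(q-1)}\,\mathbb E|\psi(0)|^{q'}/q',$$
which is the first claim.

Now let $m$ be admissible. For bounded $u$, the pair $(\tau,b)$ solves the state equations of the reduced model up to $O(1/n)$. By Lemma 2, (11) and the moment bounds,
$$\mathbb E\big|\psi(a)-(w_k^\star+\tau Z'-a)/\mu\big|\to0,$$
uniformly for $a$ in any fixed interval $[0,L]$. So the two integrals over $[0,L]$ differ by $o(1)$, uniformly in $r$.

It remains to bound the tail in (10). Let $L\le a\le\sqrt n$. If $|w_k^\star|\le a/2$, then $u\le-a/2$ and $\sigma_a^2\le\sigma^2+9/4$. Lemmas 1 and 2, at noise level $\sigma_a$, show that $\xi_a^{\mathrm T}\alpha_a\ge cn$ and $\|\alpha_a\|^2\le Cn$ with overwhelming probability. By (11), we get $\mathbb P(\psi(a)>0)\le Ce^{-ca^2}$, and therefore
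$$\mathbb E\psi(a)_+\le C(1+a)e^{-ca^2}.$$
Finally, $\int_{\sqrt n}^\infty\psi_+$ vanishes unless $\psi(\sqrt n)>0$, and it is at most $\phi(0)-\inf\phi\le\|y\|^2/2\lambda$. Its mean thus tends to zero. Letting $L\to\infty$ concludes. ∎

### C. Proof of Theorem 2

*Rounding the weights.* With probability tending to one, $F_T(0)\le Cn$, and hence $\sum_k\hat m_k^p\le Cn$. Let $m$ be obtained by rounding each $\hat m_k$ up to a multiple of $\delta\le1$. Since $r^{p-q}$ decreases in $r$, this raises the objective in (3) by at most $\iota=\omega\delta^p|\hat S|$, at every $w$. As $\hat m$ minimizes $F_T$,
$$F_T(\hat m)\le F_T(m)\le F_T(\hat m)+\iota.$$
For the same reason, the vectors $\hat w_t$ are on average $\iota$-optimal for the weights $m$.

We show in each regime that $m$ is admissible, that (ii) holds with $(\tau,b)$ given by Lemma 1, and that
$$J(m)\le F_T(\hat m)/n+o(1).\tag{12}$$

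*Regime (A).* Here $m$ is admissible and $\iota\le C\delta^pn$. For fixed $\delta$, the number of possible vectors $m$ is at most
$$e^{Cn}\Big(\sum_{j\ge0}e^{-(j\delta)^p}\Big)^M=e^{O(n)}.$$
Fix a tolerance $\varepsilon$. For each such $m$, the probability that the events of Lemma 2 fail on more than $\varepsilon T$ tasks is at most $2^Te^{-c\varepsilon nT}$. Since $T\to\infty$, a union bound covers all $m$.

As $V_t\ge0$, we obtain $F_T(m)/n\ge(1-\varepsilon)(J(m)-\varepsilon)$. If $\delta$ is small enough, Markov's inequality shows that all but $\varepsilon T$ of the $\hat w_t$ are $\varepsilon'n$-optimal. Letting $\varepsilon$ and $\delta$ tend to zero slowly gives (12) and (ii).

*Regime (B).* Gaussian concentration and a union bound over $M\le e^n$ columns give $(\frac1T\sum_t\|x_{t,k}\|^{2q'})^{1/2q'}\le C$ for all $k$. Chebyshev's inequality gives $\frac1T\sum_t\|y_t\|^{2q'}\le Cn^{q'}$. Both bounds hold with probability tending to one. Optimality of the scale of row $k$ and Hölder's inequality yield
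$$\lambda\hat m_k^p=\frac1T\sum_t\hat w_{t,k}\,x_{t,k}^{\mathrm T}(y_t-X_t\hat w_t)\le C\sqrt n\,\hat m_k .$$
Hence, for some integer $j=j(p)\ge2$, the vector $\hat m$ has at most $n^j$ non-zero entries, all lying in $[n^{-j},n^j]$.

Let $\mathcal M$ be the set of vectors in $[0,n^j]^M$ with at most $n^j$ non-zero entries. Choose for $\delta$ a negative integer power of $n$ such that $\omega\delta^pn^j\le n^{-j-1}$. The logarithm of the number of grid points in $\mathcal M$ is polynomial in $n$.

We have $0\le V_t(m)-\omega\sum_km_k^p\le\|y_t\|^2/2\lambda$. The contribution of tasks with $\|y_t\|>n$ is therefore bounded, uniformly in $m$, by a variable whose mean is smaller than any power of $1/n$. Hoeffding's inequality handles the remaining contribution. For $\kappa$ large enough, with probability tending to one, $|F_T-F|\le n^{-j-1}$ on the whole grid. Rounding competitors up as well, we get
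$$F(m)\le\inf_{\mathcal M}F+4n^{-j-1}.\tag{13}$$

Compare $m$ with $m^{k,0}$. By (13) and the first part of Lemma 3,
$$\omega m_k^p-Cm_k^{(q-p)/(q-1)}\le4n^{-j-1}.$$
A non-zero weight satisfies $m_k^p\ge n^{-j}$, so it must satisfy $m_k\ge c$. Therefore $m$ is admissible, and Lemma 2 gives (12). Applying Hoeffding's inequality, over the admissible grid points, to the number of tasks on which the last event of Lemma 2 fails gives (ii).

*The optimal value.* Let $\tau'$ attain $\Psi^\star$, and let $b'$ maximize the strictly concave function $\Psi(\tau',\cdot)$. This function is at most $\Psi_0(\tau',\cdot)$ and equals it near zero, so $c\le b'\le C$.

Choose for each $k$ a minimizing weight $m_k'$ in (5) at the parameters $(\tau',b')$, with associated function $\eta_k$. Put
$$R=\frac{\tau'}2+\frac{\tau(\eta)^2}{2\tau'}-\frac1n\sum_k\mathbb EZ\eta_k .$$
Then
$$\Psi^\star=b'R-\frac{\lambda b'^2}2+\frac1n\sum_k\mathbb Eg_{m_k'}(\eta_k),$$
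and $R-\lambda b'$ is a supergradient of $\Psi(\tau',\cdot)$ at $b'$.

Limits of minimizing weights from the left and from the right of $b'$ give two choices of $m'$, one with $R\ge\lambda b'$ and one with $R\le\lambda b'$. Pass from one to the other, one index at a time. Each step changes $R$ by $O(1/n)$, so some choice satisfies $R=\lambda b'+O(1/n)$.

For this choice, $\sum_k(m_k')^p\le Cn$. When $p<1$, its non-zero entries are bounded below by (4), and when $p=1$ we have $M\le Kn$. So $m'$ is admissible. Since $\tau(\eta)-\frac1n\sum_k\mathbb EZ\eta_k\le R$, we obtain $J(m')\le\Psi^\star+O(1/n)$.

The vector $m'$ is deterministic, so Lemma 2 gives $F_T(m')/n\le\Psi^\star+o(1)$ in probability. Take $\bar\tau$ above the bound on $\tau$ from Lemma 1. By (8) and (12),
$$\Psi^\star\le\max_{b''>0}\Psi(\tau,b'')\le J(m)\le\frac{F_T(\hat m)}n+o(1)\le\Psi^\star+o(1).$$
Together with (8), this proves (i).

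*The individual weights.* Under (A), statement (i) shows that $b$ is within $o(1)$ of the maximizer of $\Psi(\tau,\cdot)$. This function is uniformly Lipschitz on compact sets, so $J(m)=\Psi(\tau,b)+o(1)$. The equality in (8) then gives (iii).

Under (B), statement (iii) follows from (13) and the second part of Lemma 3, by comparing $m$ with $m^{k,r}$ for a minimizing $r$.

It remains to prove (iv). By (iii) and (4), the weights lie in $\{0\}\cup[c,C]$. Along any sequence of indices $k$, every limit point of $(v_k,\mu,m_k)$ has a third coordinate that minimizes $H$. Proposition 1 now gives the selection rule, as well as $d_k\ge\theta_{p,q}-o(1)$ uniformly on $\hat S$. Since $\sum_kd_k=n(1-\lambda/\mu)$ by (7), and $\mu\le C$, the bound on $|\hat S|$ follows. ∎
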